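# Lexicographic Scheduling and Local Rescheduling: Tight Bounds on Identical Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** After a disruption, one would like to repair a schedule on a few machines and leave the others alone. We determine how well this can be done for makespan scheduling on identical machines, $P||C_{\max}$. Our main result is a decomposition theorem. Given two schedules of makespan at most $\Lambda$, the machines can be split into groups of size $2^{O(1/\varepsilon)}$ so that moving jobs only within groups brings the first schedule to at most $\varepsilon\Lambda$ above the loads of the second.

Three tight bounds follow.

1. After any $k$ perturbations, a lexicographically optimal schedule can be recovered to ratio $1+O(1/\log(g/k))$ by rescheduling $g$ machines, provided that $g/k$ exceeds an absolute constant. In the worst case, no initial schedule achieves a smaller order of error.
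2. If every set of at most $g\ge2$ machines is scheduled optimally, the worst-case approximation ratio is $1+\Theta(1/\log g)$.
3. Online scheduling with job arrivals admits competitive ratio $1+\varepsilon$ with migration factor $2^{O(1/\varepsilon)}$. This matches a recent lower bound for deterministic algorithms.

The proof combines the Steinitz lemma with Kneser's addition theorem.

## 1. Introduction

A schedule computed in advance rarely meets the instance it was computed for. Jobs are cancelled, added or misestimated, and machines fail or become available. Letsios, Mistry and Misener [1] treat this as a two-stage problem for $P||C_{\max}$. They plan with a lexicographically optimal (LexOpt) schedule and recover by retaining every assignment that is still valid. This gives ratio 2 after one perturbation, whereas an arbitrary optimal plan may give $\Omega(m)$. Their analysis rests on *optimal substructure*: a LexOpt schedule is optimal on every subset of its machines.

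They also propose a flexible recovery that revises a bounded part of the plan, and they evaluate it numerically. This leaves two questions. How much of a LexOpt plan must be revised to come within $1+\varepsilon$ of the new optimum? Conversely, how much does optimal substructure on small subsets say about the whole schedule? We answer both, measuring a revision by the number of machines it involves.

**Uncertainty Set.** We allow any $k$ perturbations of the six types in [1]. Their magnitude is unrestricted, and the planner need not know $k$.

**Performance Guarantee.** A recovery may reschedule $g$ machines. The *price of robustness* is the worst-case ratio of the recovered makespan to the optimum of the perturbed instance.

**Related Work.** The closest work concerns online scheduling with bounded migration. Sanders, Sivadasan and Skutella [2] obtain ratio $1+\varepsilon$ with migration factor $2^{O(\varepsilon^{-1}\log^2(1/\varepsilon))}$, using sensitivity analysis of a configuration integer program. They ask whether a polynomial factor is possible. A recent preprint [3] answers negatively, with a $2^{\Omega(1/\varepsilon)}$ lower bound for deterministic algorithms. We know of no matching upper bound. Exponential sensitivity of configuration programs with a specially chosen objective was shown earlier in [4].

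Sparse formulations have accelerated offline approximation schemes [5, 6]. Our use of the Steinitz lemma follows Eisenbrand and Weismantel [7]. The principle that many distinct sizes have well-spread subset sums is classical [8], and it underlies recent proximity bounds for knapsack [9]. Local search with job moves and swaps is analyzed in [10, 11].

**Lexicographic Optimization.** Skutella and Verschae [12] use lexicographically optimal solutions of a rounded instance to handle arrivals and departures with amortized migration. Their solutions depend on $\varepsilon$. Here, one exact LexOpt schedule serves all accuracies and all numbers of perturbations at once.

**Contributions and Paper Organization.** Section 2 gives the definitions. Section 3 proves the decomposition theorem. Section 4 derives the three upper bounds in the abstract. Section 5 proves matching lower bounds for the first two, and Section 6 concludes.

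The main difficulty is the exponent. Standard rounding leaves about $1/\varepsilon$ job sizes in each of $\log(1/\varepsilon)$ dyadic scales, and a direct Steinitz argument then gives the exponent of [2]. Small jobs cannot simply be rounded more coarsely, because their errors add up on a machine.

We show that, apart from a few exceptions, the jobs of each scale fall into three kinds:

- jobs with few distinct sizes;
- jobs of which each machine holds few;
- jobs so diverse that they can be distributed almost like a fluid.

The number of constraints needed for a scale then decreases geometrically with the scale. All results concern identical machines. The constants are large and have not been optimized.

## 2. Problem Definitions

This section defines the scheduling problem, local optimality and the recovery model. Logarithms are binary.

### 2.1 Makespan Scheduling Problem

An instance $I=(m,\mathcal J)$ has $m$ identical machines and jobs with processing times $p_j>0$. A schedule $S$ assigns each job to one machine. We write $C_i(S)$ for the load of machine $i$, $C_{\max}(S)$ for the largest load, and $C^*_{\max}(I)$ for the optimal makespan.

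### 2.2 LexOpt and Locally Optimal Schedules

A schedule is *LexOpt* if its load vector, sorted in non-increasing order, is lexicographically minimal.

**Definition 1.** For $g\ge2$, a schedule is *$g$-optimal* if, on every set of at most $g$ machines, it has minimum makespan for the jobs assigned to that set.

The following observations are from [1].

**Lemma 1.** *A LexOpt schedule is $g$-optimal for every $g$. If $S$ is $2$-optimal and job $j$ is on machine $i$, then $C_i(S)\le C_{i'}(S)+p_j$ for every machine $i'$.*

**Proof.** Reducing the makespan on a subset of machines makes the sorted load vector lexicographically smaller. If the inequality fails, moving $j$ to $i'$ reduces the makespan on $\{i,i'\}$. ∎

### 2.3 Perturbations and Recovery

A *perturbation* is a processing time reduction, a processing time augmentation, a job cancellation, a job arrival, a machine failure or a machine activation. Perturbations turn $I_{init}$ into an instance $I_{new}$ with at least one machine. A job is *perturbed* if it arrives, is cancelled or changes its processing time.

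**Definition 2.** A *$g$-recovery* of a schedule $S_{init}$ selects at most $g$ machines of $I_{new}$. It distributes among them their remaining jobs, the new jobs and the jobs of failed machines. All other assignments are kept.

## 3. Local Decomposition of Rescheduling

This section proves our main result.

**Theorem 1.** *There is an absolute constant $c\ge1$ with the following property. Let $\varepsilon\in(0,1]$, and let $S,S'$ be schedules of the same instance, both of makespan at most $\Lambda$. Then there are a schedule $\widetilde S$, a permutation $\pi$ of the machines, and a partition of the machines into groups of size at most $2^{c/\varepsilon}$ such that:*

1. *every group executes the same jobs in $S$ and in $\widetilde S$;*
2. *$C_i(\widetilde S)\le C_{\pi(i)}(S')+\varepsilon\Lambda$ for every machine $i$.*

*They can be computed from $S$ and $S'$ in time polynomial in the input size and $1/\varepsilon$.*

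Normalize $\Lambda=1$. Take two disjoint copies of the machines: *sources*, loaded as in $S$, and *targets*, loaded as in $S'$. We will partition these $2m$ machines into sets of size $2^{O(1/\varepsilon)}$, each with equally many sources and targets. Within each set, we will assign the jobs of the sources to the targets, exceeding no target's load by more than $\varepsilon$. Pairing sources with targets inside each set then gives $\pi$ and $\widetilde S$.

### 3.1 Job Classification

Let $N=2^\lambda$ be the least power of two with $N\ge2^{11}/\varepsilon$. A job is *tiny* if $p_j\le1/N$. Every other job has a *scale* $\ell\in\{1,\dots,\lambda\}$, defined by $2^{-\ell}<p_j\le2^{1-\ell}$. A machine holds fewer than $2^\ell$ jobs of scale $\ell$.

The *unit* of scale $\ell$ is $u_\ell=2^{-\ell}/N$. The *size* of a job of that scale is
$$q_j=\lceil p_j/u_\ell\rceil\in\{N+1,\dots,2N\}.$$
Put $d_\ell=2^{\lfloor\ell/4\rfloor}$. Then
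$$p_j\le q_ju_\ell\le(1+1/N)p_j,\qquad d_\ell^4\le N,\qquad d_\ell^3u_\ell\le\frac1{Nd_\ell}.\tag{1}$$

All jobs of scales $\ell<48$ are called *exact*. Until the end of Section 3.2, fix a scale $\ell\ge48$ and write $d=d_\ell$ and $r=N/d$. Both are powers of two, with $d\ge2^{12}$ and $r\ge d^3$.

**Lemma 2.** *The jobs of scale $\ell$ can be partitioned into* exact, coarse, fluid *and* pinned *jobs so that:*

1. *the exact jobs have fewer than $2r$ distinct sizes;*
2. *every target holds fewer than $d^2$ coarse jobs;*
3. *every target holds either no fluid job or at least $d^2$ of them;*
4. *the fluid jobs can be given $r$ colors, used equally often, so that each size occurs in at most two colors;*
5. *at most $N^2$ jobs are pinned.*

**Proof.** We grow a set $F$ of jobs, initially empty. Call a size *frequent* if more than $|F|/(2r)$ jobs of the current $F$ have that size. While some target holds $d^2$ jobs outside $F$ whose sizes are not frequent, add these $d^2$ jobs to $F$ as one *batch*.

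A size gains jobs only when it is not frequent, and $F$ only grows. Hence every size occurs at most $|F|/(2r)+d^2$ times in $F$.

At termination, declare a job outside $F$ exact if its size is frequent, and coarse otherwise. Fewer than $2r$ sizes are frequent, which gives property 1. Termination gives property 2.

If $|F|<4d^2r$, pin all of $F$. Since $4d^2r=4dN\le N^2$, the remaining properties hold.

Otherwise let $t=\lfloor|F|/r\rfloor\ge4d^2$. As $d^2$ divides $r$, we can pin whole batches, comprising fewer than $r$ jobs, so that exactly $rt$ jobs of $F$ remain. Declare these fluid. Properties 3 and 5 follow. Every size occurs at most $(t+1)/2+d^2\le t$ times among the fluid jobs. Sort them by size and color consecutive runs of $t$ jobs. Each size meets at most two runs, which gives property 4. ∎

Two coarse jobs belong to the same *class* if they have the same value of $\lceil q_j/d\rceil$. There are $r$ classes, and sizes within a class differ by less than $d$.

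A *pack* is a set of $r$ fluid jobs, one of each color. By property 4, a pack has at least $r/2$ distinct sizes.

### 3.2 Scheduling Fluid Jobs

We first show that a diverse set of sizes can fill any gap in a suitable range almost exactly. We use Kneser's theorem [13]: if $X,B$ are nonempty subsets of a finite abelian group and $K$ is the stabilizer of $X+B$, then
$$|X+B|\ge|X+K|+|B+K|-|K|.$$

**Lemma 3.** *Let $A\subseteq\{N+1,\dots,2N\}$ with $|A|\ge r/4$, and let $64dN\le v\le66dN$. Then some subset of $A$ with at most $128d$ elements has its sum in $[v,\,v+2^{18}d^3)$.*

**Proof.** Put $w=2^{10}d^2\le N/4$ and $n=N/w$. Place $a\in A$ in bucket $\lceil a/w\rceil\in\{n+1,\dots,2n\}$. Let $B$ be the set of indices of buckets with at least $128d$ elements. The other buckets hold fewer than $128dn=N/(8d)$ elements in total. Since $|A|\ge N/(4d)$ and a bucket holds at most $w$ elements, we get $|B|\ge n/(8d)$.

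Fix $b_0\in B$. The elements of $B$ are distinct modulo $b_0$. They generate a subgroup $\Gamma$ of $\mathbb Z_{b_0}$, consisting of the multiples of a divisor $\gamma$ of $b_0$. We have $\gamma=b_0/|\Gamma|\le2n/|B|\le16d$.

Suppose $X\subseteq\Gamma$ is nonempty and $X+B\ne\Gamma$. Then the stabilizer $K$ of $X+B$ is a proper subgroup of $\Gamma$. Since $B$ contains the residue $0$ and generates $\Gamma$, we have $|B+K|\ge2|K|$. Kneser's theorem therefore gives
$$|X+B|\ge|X|+|B|/2.$$
Start from $X=\{0\}$ and add $B$ repeatedly. As $32d\cdot|B|/2\ge2n\ge|\Gamma|$, every residue in $\Gamma$ is a sum of $32d$ elements of $B$. As an integer, such a sum is at most $64dn$. By adding copies of $b_0$, every multiple of $\gamma$ that is at least $64dn$ is a sum of elements of $B$, with repetition allowed.

Let $x$ be the least multiple of $\gamma$ with $wx\ge v+128dw$. Then $x\ge64dn$ and
$$wx<v+144dw<128dN.$$
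Write $x$ as a sum of elements of $B$. Each summand exceeds $n$, so there are fewer than $128d$ summands. We can therefore replace them by distinct elements of $A$ from the corresponding buckets. The resulting sum lies in $[wx-128dw,\,wx]$. This interval is contained in $[v,\,v+144dw)$, and $144dw<2^{18}d^3$. ∎

The next lemma shows that, with enough machines, only the total size of a collection of packs matters.

**Lemma 4.** *Consider disjoint packs of total size $V_1+\dots+V_h$, where $h\ge N^4$ and each $V_i$ is an integer in $[d^2N,\,2N^2]$. Their jobs can be assigned to $h$ machines so that machine $i$ receives total size at most $V_i+2^{18}d^3$.*

**Proof.** Maintain a *pile*, initially empty, and a *reserve*, initially one pack. Process the machines in order. The *gap* of machine $i$ is $V_i+1$ minus the size it has received.

- While the gap exceeds $66dN$, give the machine a job from the pile. If a job is needed and the pile is empty, first turn the reserve into the pile and open a new pack as the reserve. If no unopened pack is available for this, stop the process.
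- Once the gap is at most $66dN$, it is at least $66dN-2N\ge64dN$. *Complete* the machine by applying Lemma 3 to the gap and the distinct sizes in the reserve.

We must check that the reserve always has at least $r/4$ distinct sizes. Consider the period in which a given pack is the reserve. At its start, the pile has at most $r$ jobs.

Before a machine is completed, it takes total size at least $(d^2-66d)N\ge d^2N/2$ from piles, hence at least $d^2/4$ jobs. Every machine completed in the period, except possibly the first, takes all of them from the current pile. So there are at most $1+4r/d^2$ completions in the period. Together they remove at most
$$128d+512r/d\le r/4$$
jobs from the reserve, because $r\ge d^3$ and $d\ge2^{12}$. The pack began with at least $r/2$ distinct sizes, so at least $r/4$ remain.

A completed machine receives between $V_i+1$ and $V_i+2^{18}d^3$. As the total size is $\sum_iV_i$, not all machines can be completed, so the process stops. At that point at most $r$ jobs are unassigned.

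Let $z$ be the number of uncompleted machines. Each completed machine has received at least one more than its $V_i$. Hence the values $V_i$ of the uncompleted machines sum to at least $h-z$. It follows that $2N^2z\ge h-z$, and so $z>N\ge r$. At most one uncompleted machine is nonempty. Give each unassigned job its own empty machine. ∎

### 3.3 Balanced Sets of Machines

For a source or target $M$, let $t_M$ be the total processing time of its tiny jobs. Round each $Nt_M$ up or down to an integer $s_M$ so that the sum of the $s_M$ over the sources equals the sum over the targets. This is possible because the unrounded sums are equal, and both can be rounded to their common floor.

**Definition 3.** A set of sources and targets is *balanced* if:

- **(B1)** it has equally many sources and targets, and the two sides have the same sum of $s_M$;
- **(B2)** at each scale, the two sides hold equally many exact jobs of each size and equally many coarse jobs of each class;
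- **(B3)** at each scale, the two sides hold the same total size of fluid jobs;
- **(B4)** at each scale, its sources hold equally many fluid jobs of every color.

The set of all $2m$ machines is balanced, and so is any disjoint union of balanced sets.

We use the Steinitz lemma in the form of Grinberg and Sevastyanov [14]. For any norm on $\mathbb R^D$, vectors of norm at most 1 that sum to zero can be ordered so that every partial sum has norm at most $D$. Their proof finds the order in polynomial time by linear programming.

**Lemma 5.** *The sources and targets can be partitioned into balanced* blocks *of size $2^{O(N)}$.*

**Proof.** Each condition in Definition 3 is a system of linear equations. Write (B4) as "the count of color $a$ minus the count of color $a+1$ is zero" for $1\le a<r$. Associate with every machine the integer vector of its contributions to all the equations. Targets contribute with a negative sign to (B1)–(B3) and contribute zero to (B4). A set is balanced exactly when its vectors sum to zero.

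At scale $\ell$, conditions (B2) and (B4) use at most $N$ coordinates if $\ell<48$, and at most $4N/d_\ell$ otherwise. Pad them with zeros to
$$D_\ell=2^{12}N/d_\ell$$
coordinates. On these, every machine's vector has $\ell_1$-norm at most $2^{\ell+1}$, since each job contributes at most 2. Conditions (B1) and (B3) use $\lambda+2$ further coordinates, with entries of absolute value at most $2N^2$. As $\sum_{\ell\ge1}1/d_\ell=7$, the total dimension satisfies $D\le2^{15}N$.

Apply the Steinitz lemma to the norm whose unit ball is defined by these bounds. Every partial sum then has $\ell_1$-norm at most $2^{\ell+1}D\le2^{2\ell+4}D_\ell$ on the coordinates of scale $\ell$. Its remaining entries have absolute value at most $2N^2D$.

An $\ell_1$-ball of integer radius $R$ in dimension $t$ contains at most $2^t\binom{R+t}{t}\le(2e(1+R/t))^t$ integer points. The number $\beta$ of possible partial sums therefore satisfies
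$$\log\beta\le\sum_{\ell=1}^{\lambda}(2\ell+8)D_\ell+(\lambda+2)\log(4N^2D+1)=O(N),$$
because $\sum_\ell\ell/d_\ell$ converges.

If the sequence has at least $\beta$ terms, two of its first $\beta+1$ partial sums coincide, counting the empty sum. The segment between them is a balanced block of at most $\beta$ machines. Deleting it creates no new partial sum, so we may repeat. The final remainder is balanced and has fewer than $\beta$ machines. ∎

### 3.4 Proof of Theorem 1

Call a target *$\ell$-fluid* if it holds fluid jobs of scale $\ell$.

**Merging blocks.** Form a *special set* from:

- every block with a source or target that holds a pinned job;
- for each $\ell$, the blocks containing some $N^4$ of the $\ell$-fluid targets, or all of them if there are fewer.

The *pattern* of any other block is the set of scales $\ell$ for which it contains an $\ell$-fluid target. There are at most $2^\lambda=N$ patterns. Merge blocks of equal pattern into sets of exactly $N^4$ blocks, and add the leftover blocks to the special set.

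Each resulting set $U$ is balanced. It consists of at most $2\lambda N^2+\lambda N^4+N^5$ blocks, so $|U|=2^{O(N)}=2^{O(1/\varepsilon)}$. For every $\ell$, it contains none of the $\ell$-fluid targets, all of them, or at least $N^4$ of them.

**Assigning jobs.** Fix $U$. We assign the jobs of its sources to its targets, one scale and one kind at a time.

- *Pinned jobs* occur only in the special set, which contains both their source and their target. Assign them as in $S'$.
- *Exact jobs.* By (B2), each target can receive as many jobs of each size as it holds in $S'$.
- *Coarse jobs.* By (B2), each target can receive as many jobs of each class as it holds in $S'$. Its total size grows by less than $d_\ell^2\cdot d_\ell$.
- *Fluid jobs.* If $U$ has no $\ell$-fluid target, then by (B3) there is nothing to assign. If it has all of them, then by (B3) its sources hold all fluid jobs of scale $\ell$, and we assign these as in $S'$. Otherwise, (B4) lets us split the fluid jobs of its sources into packs. Let $V_i$ be the fluid size that its $i$-th $\ell$-fluid target holds in $S'$. Then $d_\ell^2N\le V_i\le2N^2$, and the totals agree by (B3). By Lemma 4, each target's total size grows by at most $2^{18}d_\ell^3$.
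- *Tiny jobs.* By (B1), their total processing time is at most the sum of $t_M+2/N$ over the targets $M$ of $U$. Place them one at a time on a target whose tiny load is still below $t_M+2/N$. Each target ends with tiny load at most $t_M+3/N$.

By (1), rounding processing times to sizes costs a further $1/N$ per target. So each target exceeds its load in $S'$ by at most
$$\frac4N+\sum_{\ell\ge48}\frac{2^{18}+1}{Nd_\ell}\le\frac{4+2^{10}}N\le\varepsilon.$$

The subsets in Lemma 3 can be found by dynamic programming over sums bounded by a polynomial in $N$. All other steps are polynomial in the input size and $N$ as well. ∎

## 4. Approximate Recovery on Few Machines

This section applies Theorem 1 to locally optimal schedules, two-stage recovery and online scheduling.

### 4.1 Optimal Substructure

**Theorem 2.** *For $g\ge2$, every $g$-optimal schedule $S$ of an instance $I$ satisfies*
$$C_{\max}(S)\le\Big(1+\frac{2c}{\log g}\Big)C^*_{\max}(I).$$

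**Proof.** By Lemma 1, $C_{\max}(S)\le2C^*_{\max}(I)$. This proves the claim if $\log g<c$.

Otherwise apply Theorem 1 to $S$ and an optimal schedule, with $\Lambda=2C^*_{\max}(I)$ and $\varepsilon=c/\log g$. The group containing a most loaded machine of $S$ has at most $g$ machines. Its jobs can be scheduled on it with makespan at most $(1+2\varepsilon)C^*_{\max}(I)$. Since $S$ is optimal on this group, the same bound holds for $S$. ∎

### 4.2 Multiple Perturbations

The recovery changes only the groups that a perturbation affects. Optimal substructure shows that all other groups are already good enough, even if the optimum has decreased.

**Theorem 3.** *Let $c_1=9c+2$ and $\varepsilon\in(0,1]$. Suppose $S_{init}$ is LexOpt, or merely $2^{c_1/\varepsilon}$-optimal. After any $k\ge1$ perturbations, it has a $k2^{c_1/\varepsilon}$-recovery of makespan at most $(1+\varepsilon)C^*_{\max}(I_{new})$. For fixed $\varepsilon$, the recovery is computable in polynomial time.*

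*In particular, for all $k$ and all $g\ge2^{c_1}k$ simultaneously, a LexOpt plan with $g$-recovery has price of robustness at most*
$$1+\frac{c_1}{\log(g/k)}.$$

**Proof.** Put $\eta=\varepsilon/3$. Using an approximation scheme [5], compute a schedule $S_{new}$ of $I_{new}$ with makespan $T\le(1+\eta)C^*_{\max}(I_{new})$. It suffices to reach makespan $(1+\eta)T$.

Suppose $a$ machines are activated and $b$ fail, so that $I_{new}$ has $m+a-b$ machines. If $m<3k$, reschedule all of them, fewer than $4k$, according to $S_{new}$. Assume from now on that $m\ge3k$.

*Bounding the initial loads.* Let $\mathcal J_0$ be the set of unperturbed jobs. Each has processing time at most $T$, and their total is at most $(m+k)T\le4mT/3$. At least $m-k\ge2m/3$ machines hold no perturbed job in $S_{init}$, so one of them has load at most $2T$. By Lemma 1, every machine holding a job of $\mathcal J_0$ has load at most $3T$.

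*Decomposing.* Define two schedules of $\mathcal J_0$ on $m+a$ machines:

- $S$ is the restriction of $S_{init}$, together with the $a$ empty new machines;
- $S'$ is the restriction of $S_{new}$, together with $b$ empty *dummy* machines.

Apply Theorem 1 with $\Lambda=3T$ and accuracy $\varepsilon/9$. We obtain groups of size at most $2^{9c/\varepsilon}$ with $C_i(\widetilde S)\le C_{\pi(i)}(S')+\eta T$ for all $i$.

Call a group *affected* if it contains a machine $i$ such that either

- $i$ fails, is new, or holds a perturbed job in $S_{init}$; or
- $\pi(i)$ is a dummy, or holds a perturbed job in $S_{new}$.

Each perturbation affects at most two groups. The union $G$ of the affected groups therefore has at most $2k\cdot2^{9c/\varepsilon}$ machines.

*Unaffected groups.* Such a group consists of surviving old machines that hold only unperturbed jobs. The schedule $\widetilde S$ places these jobs on the group with makespan at most $(1+\eta)T$. Since $S_{init}$ is optimal on the group, it satisfies the same bound. We leave the group unchanged.

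*Affected groups.* The set $G$ has $|G|-b$ working machines. It also has $|G|-b$ machines $i$ for which $\pi(i)$ is not a dummy. For each such $i$, combine its jobs in $\widetilde S$ with the perturbed jobs of $\pi(i)$ in $S_{new}$. Their total is at most $(1+\eta)T$. Put these sets on distinct working machines of $G$.

There remain the $b$ job sets matched to dummies, each of total at most $\eta T$. Put each in turn on a currently least loaded machine of $I_{new}$, whose load is at most $T$. This involves at most $b$ further machines. In total, at most $|G|\le k2^{c_1/\varepsilon}$ machines are rescheduled. ∎

The uncertainty set of [1] also lets every remaining processing time vary within $[p_j/f,\,fp_j]$. Applying Theorem 3 with the nominal times of those jobs gives ratio $f^2(1+\varepsilon)$. Indeed, the variation multiplies the recovered makespan by at most $f$ and divides the optimum by at most $f$.

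### 4.3 Online Arrivals

Suppose jobs arrive one at a time. An algorithm has *migration factor* $\mu$ if, when job $j$ arrives, it reassigns jobs of total processing time at most $\mu p_j$.

**Theorem 4.** *For every $\varepsilon\in(0,1]$, online makespan scheduling on identical machines has a deterministic $(1+\varepsilon)$-competitive algorithm with migration factor $2^{O(1/\varepsilon)}$. For fixed $\varepsilon$, each arrival takes polynomial time.*

**Proof.** Let $j$ arrive, and let $C^*$ be the new optimum. The optimum never decreases, so by induction all current loads are at most $(1+\varepsilon)C^*$. Compute a schedule $S_{new}$ of all jobs with makespan $T\le(1+\varepsilon/3)C^*$.

If $p_j\le\varepsilon T/2$, put $j$ on a least loaded machine. Its load becomes at most $(1+\varepsilon)C^*$.

Otherwise apply Theorem 1 to the current schedule and $S_{new}$ without $j$, with $\Lambda=2T$ and accuracy $\varepsilon/6$. Let $\pi(i)$ be the machine of $j$ in $S_{new}$. Adopt $\widetilde S$ only on the group of $i$, and put $j$ on $i$. Every changed load is at most $(1+\varepsilon/3)T\le(1+\varepsilon)C^*$. The migrated processing time is at most
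$$2T\cdot2^{6c/\varepsilon}\le(4/\varepsilon)\,2^{6c/\varepsilon}p_j.\qquad∎$$

By [3], every deterministic $(1+\varepsilon)$-competitive algorithm needs migration factor $2^{\Omega(1/\varepsilon)}$. The optimal deterministic migration factor is therefore $2^{\Theta(1/\varepsilon)}$ as $\varepsilon\to0$.

## 5. Tightness

This section shows that Theorems 1–3 have the correct order. The exponential obstruction was first established for online scheduling in [3]. We give a self-contained construction for our two other models. It borrows the two-state jobs of Garey and Johnson's reduction to 4-Partition [15], and a convexity argument in the spirit of Behrend's progression-free sets.

**Lemma 6.** *For all integers $k,L\ge1$, there are an instance $I$ with integer processing times and $m=2k(2^{L+1}-1)$ machines, an integer $T=O(L)$, and disjoint sets $A,B$ of $k$ jobs each, with the following properties. Let $I_A$ and $I_B$ arise by lengthening every job of $A$, respectively $B$, by one.*

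1. *Both $I_A$ and $I_B$ have total processing time $mT$ and optimal makespan $T$.*
2. *No job set disjoint from $A\cup B$ is the content of a machine both in an optimal schedule of $I_A$ and in an optimal schedule of $I_B$.*
3. *In some optimal schedule of $I_A$, no machine holds jobs from both $A$ and $B$.*

**Proof.** *Construction.* For $i=0,\dots,L$, take $k2^i$ machines of kind $P_i$ and $k2^i$ machines of kind $Q_i$. Each holds an *anchor* job of its kind and three *ordinary* jobs. An ordinary job has a sort ($X$ or $Y$), a level and a state (on or off).

| Kind | Levels of the two $X$-jobs | Level of the $Y$-job |
|---|---|---|
| $P_i$ | both $\min\{i+2,L+1\}$ | $i$ |
| $Q_i$ | $i$ and $i+1$ | $i$ |

In schedule $S_A$, the ordinary jobs of a $Q_i$-machine are on exactly when $i$ is even, and those of a $P_i$-machine exactly when $i$ is odd. In schedule $S_B$, all states are reversed.

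Give each ordinary job a vector $(v_0,\dots,v_7)$:

- $v_0$ is $1$ for an on $X$-job, $-2$ for an on $Y$-job, and $0$ for an off job;
- $(v_1,\dots,v_6)$ is the unit vector indicating its sort and its level modulo 3;
- $v_7$ is its level.

An anchor's vector is minus the sum of the three ordinary vectors on its machine. It is the same in $S_A$ and $S_B$. A job's processing time is $W+\sum_{t=0}^7 10^tv_t$, where $W=10^8(3L+3)$. Every processing time is at least $0.9W$, and every machine in $S_A$ and $S_B$ has load $T=4W$.

*Comparing the instances.* Both schedules have $k2^i$ on $Y$-jobs of level $i$. Let $y_i$ count the on machines of kind $Q_i$. For $0\le h\le L$, the number of on $X$-jobs of level $h$ is
$$y_h+y_{h-1}+2\,(k2^{h-2}-y_{h-2}),\tag{2}$$
where the second term is omitted for $h=0$ and the third for $h\le1$.

The value of $y_i$ in $S_A$ minus its value in $S_B$ is $k(-2)^i$. The corresponding difference in (2) is $k$ for $h=0$, $-k$ for $h=1$, and $0$ for $2\le h\le L$. Both schedules have the same total number of on $X$-jobs, so the difference at level $L+1$ is also zero.

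Let $I_A$ be the instance of $S_A$. Let $A$ be its $k$ $X$-jobs of level 0, which are on and lie on $Q_0$-machines. Let $B$ be $k$ of its off $X$-jobs of level 1, which lie on $Q_1$-machines. Switching $A$ off gives $I$, and then switching $B$ on gives the instance of $S_B$. Switching an $X$-job on adds one to its processing time. This proves properties 1 and 3.

*Structure of optimal schedules.* Consider any optimal schedule of $I_A$ or $I_B$. All its loads equal $4W$. Five jobs do not fit on a machine and there are $4m$ jobs, so every machine holds exactly four.

The first seven coordinates of a machine's vector sum have absolute value at most 8. Reducing successively modulo 10 shows that the whole sum is zero. Coordinates 1–6 add up to $1$ for an ordinary job and to $-3$ for an anchor, so each machine holds exactly one anchor. Its three ordinary jobs then have the sorts, the levels modulo 3 and the level sum prescribed for that anchor. By coordinate 0, they are all on or all off.

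Suppose the anchor has kind $P_i$ or $Q_i$, with prescribed levels $a_1,a_2,a_3\in\{i,i+1,i+2\}$. The actual levels are $a_s+3z_s$ for integers $z_s$ with sum zero. Hence
$$\sum_s(a_s+3z_s)^2-\sum_sa_s^2=6\sum_s(a_s-i-1)z_s+9\sum_sz_s^2\ge3\sum_sz_s^2.$$
Summed over all machines, the left side is zero. So every ordinary job has its prescribed level.

Now let $y_i$ count the on machines with a $Q_i$-anchor in this schedule. Counting $Y$-jobs shows that $k2^i-y_i$ machines with a $P_i$-anchor are on. Thus (2) holds, and it determines $y_0,\dots,y_L$ successively.

Consequently, in every optimal schedule of $I_A$, each anchor's machine has the same state as in $S_A$. In every optimal schedule of $I_B$, it has the opposite state. Jobs outside $A\cup B$ have the same state in both instances, so property 2 follows. ∎

**Theorem 5.**

1. *For all integers $k\ge1$ and $g\ge2k$, there is an instance on which every initial schedule has price of robustness $1+\Omega(1/\log(g/k))$ under $g$-recovery. This holds even if the only perturbations are $k$ processing time augmentations.*
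2. *For every integer $g\ge2$, some $g$-optimal schedule has approximation ratio $1+\Omega(1/\log g)$.*

**Proof.** 1. Use Lemma 6 with $L=\lceil\log(g/k)\rceil+1$, so that $m>2g+2k$. Fix any schedule of $I$, and suppose it has optimal $g$-recoveries for both $I_A$ and $I_B$. Some machine is selected by neither recovery and holds no job of $A\cup B$. This contradicts property 2. In one of the two scenarios, every $g$-recovery therefore has makespan at least $T+1$, while the optimum is $T=O(\log(g/k))$.

2. Take $k=1$ and $L=\lceil\log g\rceil$, so that $m>g$. Evaluate the schedule of property 3 with the processing times of $I_B$. One machine has load $T+1$, one has load $T-1$, and all others have load $T$. The ratio is $1+1/T$.

Consider a proper subset of the machines. If it does not contain both exceptional machines, its makespan equals its average load rounded up, so it is optimal. If it contains both, any improvement yields an optimal schedule of $I_B$. A machine outside the subset would then contradict property 2. Thus the schedule is optimal on every proper subset of the machines. ∎

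By the proof of Theorem 2, part 2 also shows that the group size in Theorem 1 cannot be reduced to $2^{o(1/\varepsilon)}$.

## 6. Conclusion

On identical machines, rescheduling to accuracy $\varepsilon$ decomposes into independent changes on $2^{\Theta(1/\varepsilon)}$ machines in the worst case. This determines the order of the error for local recovery and for local optimality, and it closes the gap in the exponent of the deterministic migration factor. It also extends the case made in [1] for lexicographic planning. A LexOpt plan is chosen without knowing the number of perturbations or the recovery budget. Once the budget is a sufficiently large multiple of that number, no planning rule improves its worst-case error by more than a constant factor.

We have not determined the best constant in the exponent. We also leave open whether Theorems 2 and 3 hold with additive error $\varepsilon\max_jp_j$ in place of $\varepsilon C^*_{\max}$.
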